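\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Converse to the Source-Channel Correspondence in Slepian-Wolf Code Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Slepian-Wolf coding of a binary memoryless source with standard irregular LDPC (low-density parity-check) ensembles, under belief propagation and in the density evolution limit. Chen, He and Jagmohan showed that the bit error probability is a function of a symmetric channel associated with the source and its side information. We show that near the Slepian-Wolf limit this function is arbitrary. Fix a conditional entropy strictly between zero and one, and prescribe any continuous function of the associated channel that lies between zero and the error probability of guessing from the side information alone. Then one ensemble, of rate arbitrarily close to the limit, approximates this function uniformly and has error probability exactly zero wherever the function vanishes. It follows that the associated channel is the only symmetric channel to which code design can be reduced without loss of rate. It also follows that every closed set of equivalence classes of sources at the given entropy is the limiting feasible domain of a sequence of ensembles approaching the limit. The proof gives no effective bound on the degrees.
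\end{abstract}

\section{Introduction}\label{intro}

Let $(X,Y)$ be a memoryless pair with distribution $P$, where $X$ is binary and $Y$ is known only to the decoder. The smallest rate at which $X$ can be conveyed is $H(X|Y)$ \cite{SW73}. A practical method is to send the syndrome of an LDPC code and to decode by belief propagation. Chen, He and Jagmohan \cite{CHJ06,CHJ09} associated with $P$ a binary-input output-symmetric (BIOS) channel $\Ch(P)$ of capacity $1-H(X|Y)$, and proved that the source and this channel have the same density evolution. The correspondence was later extended to individual linear codes \cite{CHJLY09}; see also \cite{GGWK22}.

These results show that it is \emph{sufficient} to design a code for $\Ch(P)$. They do not show that it is \emph{necessary}. The uniqueness assertion in \cite{CHJ06} concerns the initial message distribution, and it leaves open whether another channel of the same capacity would serve equally well as a design target. Numerical experience suggests that it might, since thresholds translate accurately between familiar channels \cite{CF01}, \cite[Example 5]{CHJ06}.

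There are rigorous results in both directions. A single sequence of ensembles can approach capacity on all BIOS channels of a given capacity. This was proved for spatially coupled ensembles by Kudekar, Richardson and Urbanke \cite{KRU13}, and recently for uncoupled ensembles by Mergen \cite{Mergen}. On the other hand, Liu and Urbanke \cite{LU21} used the stability condition to show that a classical sequence for the erasure channel fails on other channels of the same capacity. The work closest to ours is that of Kudekar and Urbanke \cite[Theorems 3 and 4]{KU26}. They show that degrees polynomial in the inverse gap to capacity suffice for one channel. They also show that exponential degrees are needed for two distinct channels of equal capacity if one of them is an erasure channel or a binary symmetric channel, and likewise for two distinct mixtures of such a pair. Hence some ensemble distinguishes the members of each of these pairs. To our knowledge the question has remained open for a general pair, as has the question of which sets of channels can be served to the exclusion of all others.

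In this paper we show that, among sources with a given conditional entropy $h\in(0,1)$, the bit error probability under density evolution can approximate \emph{any} continuous function of $\Ch(P)$ between zero and the uncoded error probability, at a rate arbitrarily close to $h$ (Theorem~\ref{main}). In particular, given two disjoint compact sets of channels of capacity $1-h$, one ensemble decodes perfectly on the first set and gains almost nothing from the syndrome on the second. This turns the correspondence of \cite{CHJ06} into a necessary and sufficient condition (Theorem~\ref{converse}). The ensembles are ordinary $(\lambda,\rho)$ ensembles, and the decoder always knows the true distribution.

The case of the zero function is essentially Mergen's theorem, and we do not claim it as new. Degree profiles that are flat on a logarithmic scale, Poisson combinations of messages, loss curves, and message shapes that reproduce themselves up to scale all appear in \cite{KU26}. The new steps here are a uniqueness theorem for scale-invariant fixed points, and a separation theorem which shows that small perturbations of the degree profile can recognize the channel from such a fixed point.

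Section~\ref{review} recalls density evolution and the correspondence. Section~\ref{states} studies the scale-invariant fixed points. Section~\ref{design} constructs the ensembles and determines where their decoding stops. The main results are stated and proved in Section~\ref{results}, and Section~\ref{conclusion} concludes.

\section{Review of Density Evolution and the Correspondence}\label{review}

We refer to \cite[Ch.~4]{RU08} for the standard facts in this section. A BIOS channel is equivalent to a binary symmetric channel whose crossover probability $p\in[0,\frac12]$ is random and known to the receiver. We identify the channel with the law of $p$. The set $\cC$ of channels is convex, and it is compact and metrizable in the weak topology. The perfect channel is $\delta_0$ and the useless channel is $\delta_{1/2}$. We also use the coordinates
\[
t=1-2p,\qquad l=\ln\frac{1-p}{p},\qquad\text{so that}\quad \sqrt{1-t^2}=\frac1{\cosh(l/2)}.
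\]
Given $p$, the \emph{signed message} is $l$ with probability $1-p$ and $-l$ with probability $p$. The variable node operation $a\otimes b$ adds independent signed messages. The check node operation $a\boxplus b$ multiplies independent values of $t$. Both operations are continuous and respect degradation.

For a measure $a$ on $[0,\frac12]$, not necessarily finite, and for $k\ge1$ and $\omega\in\mathbb R$, put
\begin{align*}
E(a)&=\int p\dd a,& M_k(a)&=\int t^{2k}\dd a,& Z_\omega(a)&=\int\frac{\cos\omega l}{\cosh(l/2)}\dd a,\\
H(a)&=\int h_2(p)\dd a,& D_k(a)&=\int(1-t^{2k})\dd a,& \Psi_\omega(a)&=\int\Big(1-\frac{\cos\omega l}{\cosh(l/2)}\Big)\dd a.
\end{align*}
Here $h_2$ is the binary entropy function, and the quotient is zero at $l=\infty$. A channel $c$ has uncoded error probability $E(c)$ and capacity $1-H(c)$. We write $\cC_h=\{c\in\cC:H(c)=h\}$, which is compact.

On channels, $M_k$ is multiplicative under $\boxplus$. Also $Z_\omega$ is multiplicative under $\otimes$, since it is the mean of $\exp((\mathrm i\omega-\frac12)m)$ over the signed message $m$. When they are finite, the $M_k$ determine a measure on $[0,\frac12)$, and the $D_k$ determine it on $(0,\frac12]$; this is uniqueness in the Hausdorff moment problem, applied to $t^2a$ and $(1-t^2)a$. When $Z_0$ is finite, the $Z_\omega$ determine the measure on $(0,\frac12]$ by Fourier uniqueness. Thus each of the three families determines a channel.

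Comparing integrands, and using $\cosh(l/2)-1\ge l^2/8$, gives
\begin{equation}\label{basic}
D_1\le D_k\le kD_1,\qquad \tfrac12M_1\le\Psi_0\le M_1,\qquad \Psi_0\le\Psi_\omega\le(1+4\omega^2)\Psi_0,\qquad |Z_\omega|\le Z_0 .
\end{equation}
For channels we also have $E\le D_1\le H\le Z_0\le\sqrt{D_1}$.

We need two expansions of the entropy:
\[
H(a)=\sum_{k\ge1}\gamma_kD_k(a)=\int_{\mathbb R}w(\omega)Z_\omega(a)\dd\omega,\qquad \gamma_k=\frac1{2k(2k-1)\ln2},\qquad\sum_k\gamma_k=1 .
\]
The first is the power series of $h_2$. For the second, $h_2(1/(1+e^l))\cosh(l/2)$ is an even Schwartz function of $l$, so it equals $\int w(\omega)\cos(\omega l)\dd\omega$ for a real Schwartz function $w$. The duality rule $H(a\boxplus b)-H(b)=H(a)-H(a\otimes b)$ now reads
\begin{equation}\label{pairing}
\sum_k\gamma_kD_k(a)M_k(b)=\int w(\omega)Z_\omega(a)\Psi_\omega(b)\dd\omega .
\end{equation}
Integrating this identity for point masses, and using (\ref{basic}) and Fubini's theorem, extends it to all measures with $Z_0(a)<\infty$ and $M_1(b)<\infty$.

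Let $\lambda(z)=\sum_i\lambda_iz^{i-1}$ and $\rho(z)=\sum_i\rho_iz^{i-1}$ be polynomial degree distributions from the edge perspective. Their syndrome rate is $R(\lambda,\rho)=\int_0^1\rho\big/\int_0^1\lambda$. Density evolution on $c$ starts from $b=\delta_{1/2}$ and iterates
\begin{equation}\label{DE}
a=c\otimes\lambda(b),\qquad b=\rho(a),
\end{equation}
where powers are taken with $\otimes$ in $\lambda$ and with $\boxplus$ in $\rho$. The iterates converge to a fixed point which is degraded with respect to every other fixed point. If $b$ is this limit, the bit error probability is
\[
P_b(\lambda,\rho;c)=\sum_i\frac{\lambda_i/i}{\int_0^1\lambda}\,E(c\otimes b^{\otimes i}).
\]
It is the limit of the ensemble average as first the block length and then the number of iterations tend to infinity. We call $(\lambda,\rho)$ \emph{good} for $c$ if $P_b(\lambda,\rho;c)=0$. A pair that is good for a degraded version of $c$ is good for $c$. By the converse to the coding theorem, a pair that is good for $c$ has $R(\lambda,\rho)\ge H(c)$.

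In Slepian-Wolf decoding the initial message is $\ln\frac{P(0|Y)}{P(1|Y)}$, and a check node with syndrome bit $s$ multiplies its output by $(-1)^s$. We define $P_b(\lambda,\rho;P)$ and goodness for $P$ through this decoder. Let $\Ch(P)$ be the law of $\min\{P(0|Y),P(1|Y)\}$.

\begin{theorem}[\cite{CHJ06}, Theorems 3 and 5]\label{CHJ}
The source $P$ and the channel $\Ch(P)$ have the same density evolution for every $(\lambda,\rho)$. In particular $P_b(\lambda,\rho;P)=P_b(\lambda,\rho;\Ch(P))$. Moreover $H(\Ch(P))=H(X|Y)$.
\end{theorem}

{\em Remark}: The theorem is stated in \cite{CHJ06} for finite side information, but this restriction is not needed. Multiply each message on an edge of variable node $v$ by $(-1)^{x_v}$. The syndrome signs disappear, and the initial messages become independent signed messages of $\Ch(P)$. Every channel arises as $\Ch(P)$, by giving it a uniform input.

\section{Scale-Invariant Fixed Points, Uniqueness and Separation}\label{states}

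Fix $h\in(0,1)$. In the ensembles of Section~\ref{design}, for most of the decoding process, nearly all variable messages are almost perfect and nearly all check messages are almost useless. Rescaling the remaining messages leads to the following objects.

\begin{definition}[State]
A \emph{state} of $c\in\cC_h$ is a pair of nonzero measures, $\mu$ on $(0,\frac12]$ and $\nu$ on $[0,\frac12)$, such that $Z_0(\mu)<\infty$, $M_1(\nu)<\infty$, and
\begin{equation}\label{state}
D_k(\mu)M_k(\nu)=h\quad(k\ge1),\qquad Z_\omega(\mu)\Psi_\omega(\nu)=Z_\omega(c)\quad(\omega\in\mathbb R).
\end{equation}
Its \emph{scale} is $M_1(\nu)$.
\end{definition}

If $(\mu,\nu)$ is a state, so is $(\mu/s,s\nu)$ for every $s>0$. We first rewrite (\ref{state}) as a fixed point equation. For a finite measure $\sigma$ of mass $|\sigma|$ and $*\in\{\boxplus,\otimes\}$, define the channel
\[
\exp_*(\sigma)=e^{-|\sigma|}\sum_{i\ge0}\sigma^{*i}/i!\,.
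\]
Then $M_k(\exp_\boxplus\mu)=e^{-D_k(\mu)}$, $Z_\omega(\exp_\otimes\nu)=e^{-\Psi_\omega(\nu)}$, and $\exp_*(\sigma+\sigma')=\exp_*(\sigma)*\exp_*(\sigma')$. If $Z_0(\mu)<\infty$, restrict $\mu$ to $\{p\ge\delta\}$ and let $\delta\downarrow0$. If $M_1(\nu)<\infty$, do the same with $\{t\ge\delta\}$. The transforms converge, so by compactness of $\cC$ this defines $\exp_\boxplus\mu$ and $\exp_\otimes\nu$ as weak limits, with the same properties. For nonzero $\mu,\nu$ put
\[
U\mu=\int_0^\infty\exp_\boxplus(v\mu)\dd v\ \text{ restricted to }[0,\tfrac12),\qquad
V\nu=\int_0^\infty c\otimes\exp_\otimes(u\nu)\dd u\ \text{ restricted to }(0,\tfrac12].
\]
We have $M_k(U\mu)=1/D_k(\mu)$ and $Z_\omega(V\nu)=Z_\omega(c)/\Psi_\omega(\nu)$. Therefore (\ref{state}) is equivalent to
\[
\nu=hU\mu,\qquad\mu=V\nu .
\]

We record two properties of $U$. First, the mean of $t$ is multiplicative under $\boxplus$, so $\int t\dd(U\mu)=1/(2E(\mu))<\infty$. Second,
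\begin{equation}\label{small}
\text{if $\mu$ is not concentrated at $p=\tfrac12$, then $(U\mu)(0<t<\delta)>0$ for every $\delta>0$.}
\end{equation}
To see this, write $\mu=\mu'+\mu''$, where $\mu'\ne0$ is the restriction to a compact subset of $(0,\frac12)$. Then $\exp_\boxplus(v\mu')$ charges $\{0<t<\delta\}$, and $\exp_\boxplus(v\mu'')$ charges $\{t>0\}$ because its $M_1$ is positive.

\begin{lemma}[Compactness]\label{compact}
Let $c\in\cC_h$, and let $\mu_n,\nu_n$ be measures on $[0,\frac12]$ with $Z_0(\mu_n)<\infty$. Suppose that for all $k$ and $\omega$,
\[
M_1(\nu_n)\to\tau\in(0,\infty),\qquad D_k(\mu_n)M_k(\nu_n)\to h,\qquad Z_\omega(\mu_n)\Psi_\omega(\nu_n)\to Z_\omega(c).
\]
Then $c$ has a state $(\mu,\nu)$ of scale $\tau$ such that, along a subsequence, $D_k(\mu_n)\to D_k(\mu)$ and $\Psi_\omega(\nu_n)\to\Psi_\omega(\nu)$ for all $k$ and $\omega$.
\end{lemma}

\begin{IEEEproof}
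Along a subsequence, $t^2\nu_n$ converges weakly to a measure $\sigma$ of mass $\tau$ on $[0,\frac12]$. The integrand of $\Psi_\omega$ divided by $t^2$ extends continuously to this interval, with value $\frac12+2\omega^2$ at $t=0$. It lies between $\frac12$ and $1+4\omega^2$. Hence $\Psi_\omega(\nu_n)$ converges to its integral $\psi(\omega)$ against $\sigma$, and $\psi$ is positive and continuous.

It follows that $Z_\omega(\mu_n)\to Z_\omega(c)/\psi(\omega)$, a continuous function which is positive at $\omega=0$. Now $Z_\omega(\mu_n)$ is the Fourier transform of the finite measure $\sqrt{1-t^2}\,\mu_n$, written in the coordinate $l$ and symmetrized. By L\'evy's continuity theorem these measures converge weakly on $\{l<\infty\}$ to a nonzero finite measure, which we write as $\sqrt{1-t^2}\,\mu$. The function $(1-t^{2k})/\sqrt{1-t^2}$ is bounded and continuous, so $D_k(\mu_n)\to D_k(\mu)$.

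Let $\nu=hU\mu$. For every $k\ge1$,
\[
\int t^{2k-2}\dd\sigma=\lim_n M_k(\nu_n)=h/D_k(\mu)=M_k(\nu).
\]
Thus $\sigma=t^2\nu$, so $\psi(\omega)=\Psi_\omega(\nu)$ and (\ref{state}) holds.
\end{IEEEproof}

To compare states we use the functions
\[
L_\mu(q)=\int\min(q,p)\,\mu(\mathrm dp),\qquad S_\nu(q)=\int(q-p)^+\,\nu(\mathrm dp),\qquad 0\le q\le\tfrac12 .
\]
They are finite and continuous when $Z_0(\mu)<\infty$ and $\int t\dd\nu<\infty$. A smaller $L$ or a larger $S$ corresponds to better messages.

\begin{lemma}[Monotonicity]\label{monotone}
Let $\mu_0,\mu_1$ on $(0,\frac12]$ and $\nu_0,\nu_1$ on $[0,\frac12)$ be nonzero, with $Z_0(\mu_i)<\infty$ and $\int t\dd\nu_i<\infty$. If $L_{\mu_1}\le L_{\mu_0}$, then $S_{U\mu_1}\ge S_{U\mu_0}$. Moreover, with $\nu_s=(1-s)\nu_0+s\nu_1$ and $\xi_{q,u,s}=\delta_q\otimes c\otimes\exp_\otimes(u\nu_s)$,
\begin{equation}\label{interp}
L_{V\nu_0}(q)-L_{V\nu_1}(q)=\int_0^\infty u\int_0^1\int(S_{\nu_1}-S_{\nu_0})\dd\xi_{q,u,s}\dd s\dd u .
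\end{equation}
\end{lemma}

\begin{IEEEproof}
For finite measures $\sigma_s=(1-s)\sigma_0+s\sigma_1$, differentiation of the series gives
\[
\frac{\mathrm d}{\mathrm ds}\exp_*(\sigma_s)=\int\big[\exp_*(\sigma_s)*\delta_p-\exp_*(\sigma_s)\big]\,(\sigma_1-\sigma_0)(\mathrm dp).
\]
At a check node, $\delta_z\boxplus\delta_p=\delta_{z+(1-2z)p}$. Hence
\[
S_{\delta_z\boxplus\delta_p}(q)-S_{\delta_z}(q)=-\min\{(q-z)^+,(1-2z)p\}.
\]
At a variable node, $E(\delta_z\otimes\delta_p)=\min(z,p)=z-(z-p)^+$. In particular $L_a(q)=E(\delta_q\otimes a)$ for a channel $a$. With $\mu_s=(1-s)\mu_0+s\mu_1$, we obtain for finite measures
\begin{align*}
S_{\exp_\boxplus(v\mu_1)}(q)-S_{\exp_\boxplus(v\mu_0)}(q)&=v\int_0^1\!\!\int(1-2z)\,(L_{\mu_0}-L_{\mu_1})\Big(\frac{(q-z)^+}{1-2z}\Big)\exp_\boxplus(v\mu_s)(\mathrm dz)\dd s,\\
L_{c\otimes\exp_\otimes(u\nu_0)}(q)-L_{c\otimes\exp_\otimes(u\nu_1)}(q)&=u\int_0^1\!\!\int(S_{\nu_1}-S_{\nu_0})\dd\xi_{q,u,s}\dd s,
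\end{align*}
where the first integrand is zero at $z=\frac12$. Under the truncations used to define $\exp_*$, the functions $L_{\mu_i}$ and $S_{\nu_i}$ converge uniformly and the channels converge weakly. The integrands are continuous, so both identities hold in general. Integrating them over $v$ and $u$ proves the lemma.
\end{IEEEproof}

\begin{lemma}[Uniqueness]\label{unique}
A channel $c\in\cC_h$ has at most one state of each scale.
\end{lemma}

\begin{IEEEproof}
Take two states $(\mu_0,\nu_0)$ and $(\mu_1,\nu_1)$, and rescale them so that $L_{\mu_0}(\frac12)=L_{\mu_1}(\frac12)$. It suffices to prove $L_{\mu_0}\le L_{\mu_1}$. By symmetry the two functions are then equal, and their right derivatives give $\mu_0=\mu_1$, hence $\nu_0=\nu_1$.

The function $\min(L_{\mu_0},L_{\mu_1})$ is continuous, concave and nondecreasing, and it vanishes at zero. It therefore equals $L_{\bar\mu}$, where $\bar\mu((q,\frac12])$ is its right derivative at $q$. The measure $\bar\mu$ is nonzero. Since $\sqrt p=\frac14\int_0^\infty\min(q,p)q^{-3/2}\dd q$, we have $\int\sqrt p\dd\bar\mu\le\int\sqrt p\dd\mu_0$, and so $Z_0(\bar\mu)<\infty$.

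Put $\bar\nu=hU\bar\mu$ and $\mu^+=V\bar\nu$. Lemma~\ref{monotone} gives $S_{\bar\nu}\ge S_{\nu_i}$ and then $L_{\mu^+}\le L_{\mu_i}$, for $i=0,1$. Thus $L_{\mu^+}\le L_{\bar\mu}$. Integration by parts gives
\begin{equation}\label{DL}
D_k(\mu)=8k(2k-1)\int_0^{1/2}(1-2q)^{2k-2}L_\mu(q)\dd q,
\end{equation}
so $D_k(\mu^+)\le D_k(\bar\mu)$ for every $k$. On the other hand, by (\ref{pairing}),
\[
\sum_k\gamma_kD_k(\mu^+)M_k(\bar\nu)=\int w(\omega)Z_\omega(c)\dd\omega=h=\sum_k\gamma_kD_k(\bar\mu)M_k(\bar\nu).
\]
Hence $D_1(\mu^+)=D_1(\bar\mu)$, and (\ref{DL}) forces $L_{\mu^+}=L_{\bar\mu}$. In particular,
\begin{equation}\label{touch}
L_{V\bar\nu}(\tfrac12)=L_{V\nu_0}(\tfrac12).
\end{equation}

If $\mu_0$ is concentrated at $\frac12$, then $L_{\mu_0}$ is linear, and $L_{\mu_0}\le L_{\mu_1}$ by concavity. Assume that it is not. We claim that for $u>0$ and $0\le s<1$, the channel $c\otimes\exp_\otimes(\sigma)$ with $\sigma=u((1-s)\nu_0+s\bar\nu)$ has support $[0,\frac12]$.

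By (\ref{small}), the support of $\sigma$ contains points with arbitrarily small $l=l_0>0$. Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ is the finite restriction to $\{l_0/2\le l\le2l_0\}$. The signed message of $\exp_\otimes(\sigma')$ is compound Poisson, and the support of its jumps contains both $l_0$ and $-l_0$. Its support therefore contains $l_0\mathbb Z$. The signed message of $c\otimes\exp_\otimes(\sigma'')$ is finite with positive probability, because this channel has $Z_0>0$. So the support of the sum contains a translate of $l_0\mathbb Z$. Since $l_0$ is arbitrarily small, the claim follows.

Now apply (\ref{interp}) to $\nu_0$ and $\bar\nu$ with $q=\frac12$. The function $S_{\bar\nu}-S_{\nu_0}$ is continuous and nonnegative, so by (\ref{touch}) and the claim it vanishes identically. Then (\ref{interp}) for general $q$ gives $L_{\mu_0}=L_{\mu^+}\le L_{\mu_1}$.
\end{IEEEproof}

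We next define the quantity through which a perturbation of the degree distributions acts on a state.

\begin{definition}[Test]
A \emph{test} is a pair $T=(f,g)$ of real $C^1$ functions with compact support in $(0,\infty)$. Write $\tilde f(s)=s\int_0^\infty f(u)e^{-su}\dd u$, and define $\tilde g$ in the same way. The \emph{drift} of $T$ at a state $(\mu,\nu)$ of $c$ is
\[
\Delta_T=\sum_k\gamma_k\,\tilde g(D_k(\mu))-\int w(\omega)Z_\omega(c)\,\tilde f(\Psi_\omega(\nu))\dd\omega .
\]
\end{definition}

The functions $\tilde f$ lie in the space $C_0$ of continuous functions on $(0,\infty)$ that vanish at both ends. They are dense in $C_0$. Indeed, a finite signed measure $\sigma$ that annihilates them satisfies $\int se^{-su}\sigma(\mathrm ds)=0$ for all $u>0$, so it is zero by uniqueness of the Laplace transform.

\begin{lemma}[Separation]\label{separate}
Let $K\subset\cC_h$ be compact and let $c'\in\cC_h\setminus K$. There are a test $T$ and an open neighborhood $O$ of $c'$ in $\cC_h$ such that
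\begin{enumerate}
\item $\Delta_T>-1$ at every state, of any scale, of every channel in $K$;
\item $\Delta_T<-1$ at every state of scale one of every channel in $O$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For any $T$, the set of channels having a state of scale one with $\Delta_T\ge-1$ is closed, by Lemma~\ref{compact} and dominated convergence. It is therefore enough to obtain 1), together with 2) for $c'$ alone. If $c'$ has no state, take $T=0$. Otherwise let $(\mu',\nu')$ be its state of scale one, which is unique by Lemma~\ref{unique}.

To a state $(\mu,\nu)$ of $c$ attach two measures on $(0,\infty)$. Let $\beta=\sum_k\gamma_k\delta_{D_k(\mu)}$, and let $\alpha$ be the image of the signed measure $w(\omega)Z_\omega(c)\dd\omega$ under $\omega\mapsto\Psi_\omega(\nu)$. Their total variations are at most $1$ and $\|w\|_1$, and
\[
\Delta_T=\int\tilde g\dd\beta-\int\tilde f\dd\alpha .
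\]
Let $\mathcal S$ consist of $(0,0)$ and the pairs $(\alpha,\beta)$ of all states of channels in $K$. Give it the weak-$*$ topology of the dual of $C_0\times C_0$, which is metrizable on bounded sets. Then $\mathcal S$ is compact. Indeed, given a sequence of states, we may assume that the channels converge in $K$ and that the scales converge in $[0,\infty]$. If the limiting scale is positive and finite, Lemma~\ref{compact} and dominated convergence give a convergent subsequence. Otherwise, by (\ref{basic}) and (\ref{state}), each $D_k(\mu)$ and each $\Psi_\omega(\nu)$ tends to $0$ or $\infty$, and the pairs tend to $(0,0)$.

There are two kinds of states.
\begin{itemize}
\item Suppose $\mu=d\,\delta_{1/2}$ for some $d>0$. Then $\nu=(h/d)\delta_0$, the channel $c$ is the erasure channel of entropy $h$, and $(\alpha,\beta)=(h\delta_{h/d},\delta_d)$. We call this an \emph{erasure state}.
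\item For any other state, $D_k(\mu)$ is strictly increasing in $k$, so the atoms of $\beta$ have the distinct masses $\gamma_1>\gamma_2>\cdots$. The function $\Psi_\omega(\nu)$ is analytic for $|\mathrm{Im}\,\omega|<\frac12$, where its integrand is locally uniformly $O(t^2)$. By (\ref{small}) its second derivative at zero is positive. Its real level sets are therefore countable, and $\alpha$ has no atoms.
\end{itemize}

We claim that the pair $(\alpha',\beta')$ of $(\mu',\nu')$ lies outside the closed convex hull of $\mathcal S$. Suppose not. Then it is the barycenter of a Borel probability measure $\pi$ on the compact set $\mathcal S$ \cite[Theorem 3.28]{Rudin}. By bounded convergence, the identities $\alpha'=\int\alpha\dd\pi$ and $\beta'=\int\beta\dd\pi$ hold on single points, and hence on countable sets. Put $d_k=D_k(\mu')$ and $\mathcal A=\{d_1,d_2,\dots\}$. Since $\beta'(\mathcal A)=1$, we have $\beta(\mathcal A)=1$ almost surely under $\pi$.

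If $(\mu',\nu')$ is an erasure state, then $\mathcal A$ is a single point. So $\pi$-almost every pair comes from an erasure state, and $c'\in K$, a contradiction.

If it is not an erasure state, then $\alpha'$ vanishes on the countable set $\{h/d:d\in\mathcal A\}$. Among states with $\beta(\mathcal A)=1$, the measure $\alpha$ gives this set mass $h$ for an erasure state and mass zero otherwise. Hence erasure states have $\pi$-probability zero. We now show by induction that $D_k(\mu)=d_k$ almost surely. If this holds for all indices below $k$, then $\beta(\{d_k\})\le\gamma_k$, with equality only if $D_k(\mu)=d_k$. The mean of $\beta(\{d_k\})$ is $\beta'(\{d_k\})=\gamma_k$, so equality holds almost surely.

Consequently some state $(\mu,\nu)$ of some $c\in K$ has $D_k(\mu)=D_k(\mu')$ for all $k$. Then $\mu=\mu'$ and $\nu=\nu'$, and (\ref{state}) gives $c=c'$. This contradiction proves the claim.

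By the Hahn-Banach theorem there are $F,G\in C_0$ such that
\[
\min_{(\alpha,\beta)\in\mathcal S}\Big(\int G\dd\beta-\int F\dd\alpha\Big)>\int G\dd\beta'-\int F\dd\alpha' .
\]
By density and the bounds on total variation, we may take $F=\tilde f$ and $G=\tilde g$ for a test $(f,g)$. The left side is at most zero because $(0,0)\in\mathcal S$. After the test is multiplied by a suitable positive constant, $-1$ lies strictly between the two sides.
\end{IEEEproof}

\section{Degree Distribution Design}\label{design}

We start from degree distributions with nearly constant coefficients. By (\ref{pairing}), decoding can stop only where a check node term equals a variable node term. We make the first exceed the second by a margin $\epsilon$. A perturbation of size $\epsilon$ built from a test $T$ then changes the margin to about $\epsilon(1+\Delta_T)$, and Lemma~\ref{separate} controls its sign.

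Fix tests $T_j=(f_j,g_j)$ and distinct numbers $\theta_j\in(0,1)$, for $1\le j\le J$, where $J=0$ is allowed. For a large integer $n$ put
\[
\epsilon=\frac1n,\qquad r=h+\epsilon,\qquad N=2^{n^3},\qquad N'=\lfloor N/r\rfloor,\qquad u_j=N^{\theta_j},\qquad v_j=N^{1-\theta_j}.
\]
Here $n$ indexes the ensemble and is not a block length. Define $\lambda^{(n)}=\Lambda/\Lambda(1)$ and $\rho^{(n)}=\Pi/\Pi(1)$, where
\[
\Lambda(z)=\sum_{i=n^2}^{N-1}\Big(1+\epsilon\sum_jf_j(i/u_j)\Big)z^i,\qquad
\Pi(z)=n^2z^2+\sum_{i=2}^{N'-1}\Big(r+\epsilon\sum_jg_j(i/v_j)\Big)z^i .
\]
We usually omit the superscript. All limits are taken as $n\to\infty$, possibly along a subsequence, with the tests and the $\theta_j$ fixed.

For large $n$ we have $r<1$, and the perturbations are supported inside the ranges of summation. In those ranges the coefficients of $\Lambda$ lie in $[\frac12,2]$ and those of $\Pi$ are at least $h/2$. All node degrees are at least three. Moreover,
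\[
\Lambda(1),\ \Pi(1)=N(1+o(\epsilon)),\qquad \int_0^1\Lambda=(1+o(1))\ln N,\qquad\int_0^1\Pi=(h+o(1))\ln N .
\]
Hence $R(\lambda^{(n)},\rho^{(n)})\to h$. The same harmonic sums show that, for $\theta\in[0,1]$,
\begin{equation}\label{loguniform}
\text{the fraction of variable nodes of degree at most $N^\theta$ tends to $\theta$.}
\end{equation}

Let $F_j(z)=(1-z)\sum_if_j(i/u_j)z^i$. Summation by parts gives
\[
F_j(z)=\sum_i\big[f_j(i/u_j)-f_j((i-1)/u_j)\big]z^i ,
\]
so $|F_j|\le\|f_j'\|_1$ on $[-1,1]$. For $z\in[-1,1]$ depending on $n$,
\begin{equation}\label{riemann}
F_j(z)\to\begin{cases}\tilde f_j(s),&\text{if }u_j(1-z)\to s\in(0,\infty),\\
0,&\text{if }u_j(1-z)\to0\text{ or }u_j(1-|z|)\to\infty.\end{cases}
\end{equation}
When $u_j(1-z)$ has a finite limit, this is convergence of Riemann sums. In the last case it follows from the summed form, because $f_j$ vanishes near zero. The same statements hold for $G_j(z)=(1-z)\sum_ig_j(i/v_j)z^i$, with $v_j$ in place of $u_j$. Put $F=\sum_jF_j$ and $G=\sum_jG_j$.

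We consider a slight extension of (\ref{DE}), with $c_n\in\cC_h$ and $0<\kappa\le1$:
\begin{equation}\label{damped}
a=c_n\otimes\lambda(b),\qquad b=\kappa\rho(a)+(1-\kappa)\delta_{1/2}.
\end{equation}
For a solution, write
\[
m_k=M_k(a),\qquad z_\omega=Z_\omega(b),\qquad x=D_1(a),\qquad y=M_1(b)=\kappa\rho(1-x).
\]
Multiplicativity and summation of geometric series give
\begin{align}
\Pi(1)\,D_k(a)M_k(b)&=\kappa\big[n^2m_k^2(1-m_k)+r(m_k^2-m_k^{N'})+\epsilon G(m_k)\big],\label{checkside}\\
\Lambda(1)\,Z_\omega(a)\Psi_\omega(b)&=Z_\omega(c_n)\big[z_\omega^{n^2}-z_\omega^N+\epsilon F(z_\omega)\big].\label{varside}
\end{align}
Define
\begin{align*}
A&=\sum_k\gamma_k\big[n^2m_k^2(1-m_k)+r(m_k^2-m_k^{N'})\big],& A_1&=\sum_k\gamma_kG(m_k),\\
B&=\int w(\omega)Z_\omega(c_n)(z_\omega^{n^2}-z_\omega^N)\dd\omega,& B_1&=\int w(\omega)Z_\omega(c_n)F(z_\omega)\dd\omega .
\end{align*}
The numbers $A_1$ and $B_1$ are bounded uniformly in $n$, and
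\[
B=H(c_n\otimes b^{\otimes n^2})-H(c_n\otimes b^{\otimes N})\in[0,h].
\]
Since $\Pi(1)/\Lambda(1)=1+o(\epsilon)$, identity (\ref{pairing}) becomes
\begin{equation}\label{balance}
\kappa(A+\epsilon A_1)=B+\epsilon B_1+o(\epsilon).
\end{equation}
The formula for $(1-z)\Pi(z)$ used in (\ref{checkside}) also shows that
\begin{equation}\label{rholimit}
u_j\,\rho(1-s/v_j)\to h/s\qquad\text{for each fixed }s>0 .
\end{equation}

\begin{lemma}\label{limit}
Consider solutions of (\ref{damped}) with $c_n\to c$, $\kappa\to1$, and $u_jy\to\tau_j\in[0,\infty]$ for every $j$. If every $\tau_j$ is $0$ or $\infty$, then $A_1-B_1\to0$. Otherwise exactly one $\tau_j$ lies in $(0,\infty)$, and along a subsequence $A_1-B_1$ tends to the drift of $T_j$ at a state of $c$ of scale $\tau_j$.
\end{lemma}

\begin{IEEEproof}
Since $\rho$ is increasing and $y=\kappa\rho(1-x)$, (\ref{rholimit}) implies $v_jx\to h/\tau_j\in[0,\infty]$. By (\ref{basic}),
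\begin{equation}\label{orders}
x\le1-m_k\le kx,\qquad y/2\le1-|z_\omega|\le1-z_\omega\le(1+4\omega^2)y .
\end{equation}
If $\tau_j\in\{0,\infty\}$, then (\ref{riemann}) and dominated convergence show that $F_j$ and $G_j$ contribute $o(1)$ to $A_1-B_1$.

Because the $\theta_j$ are distinct, at most one $\tau_j$ is positive and finite. For such an index put $\mu_n=v_ja$ and $\nu_n=u_jb$. For fixed $k$ and $\omega$, (\ref{orders}) shows that the bracket in (\ref{checkside}) tends to $h$ and the bracket in (\ref{varside}) tends to $1$. Since $u_jv_j=N$, Lemma~\ref{compact} applies. Along a subsequence, $v_j(1-m_k)\to D_k(\mu)$ and $u_j(1-z_\omega)\to\Psi_\omega(\nu)$ for a state of $c$ of scale $\tau_j$. Now use (\ref{riemann}) and dominated convergence again.
\end{IEEEproof}

In the next two lemmas, $c_n\to c$ in $\cC_h$, and $b_n$ is the limit of density evolution for $(\lambda^{(n)},\rho^{(n)})$ on $c_n$. The first lemma restricts where decoding can stop.

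\begin{lemma}\label{canstop}
Suppose $(\lambda^{(n)},\rho^{(n)})$ is not good for $c_n$, for infinitely many $n$. Then there is an index $j$ such that $c$ has a state with $\Delta_{T_j}\le-1$, and $u_jM_1(b_n)$ tends to a positive finite limit along a subsequence of those $n$.
\end{lemma}

\begin{IEEEproof}
For those $n$, $b=b_n$ solves (\ref{damped}) with $\kappa=1$ and $x>0$.

We first show that $N'x>n$ for large $n$. Suppose $N'x\le n$. Then $(1-x)^i\ge\frac12$ for $i\le N'/(2n)$. The coefficients of $\Pi$ are at least $h/2$ and $hN'/\Pi(1)\to1$, so $y\ge1/(10n)$ for large $n$. We also have $1-y\le N'x$, $z_0^2\le1-y$ and $1-z_0\ge y/2$. Therefore
\[
x\le Z_0(a)\le\lambda(z_0)\le\frac{2z_0^{n^2}}{\Lambda(1)(1-z_0)}\le\frac{40\,nN'}{\Lambda(1)}\Big(1-\frac1{10n}\Big)^{n^2/2-1}x .
\]
The factor multiplying $x$ tends to zero, which is a contradiction.

It follows that $m_k^{N'}\le e^{-n}$ for all $k$. Next, $m_1\ge1-H(a)\ge1-h$, and $\sum_k\gamma_km_k^2\ge1-2H(a)\ge1-2\sqrt x$. Hence
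\[
A\ge r+\gamma_1(1-h)^2n^2x-2\sqrt x-e^{-n}\ge r-\frac1{\gamma_1(1-h)^2n^2}-e^{-n}=h+\epsilon-o(\epsilon).
\]
Since $B\le h$, (\ref{balance}) gives $A_1-B_1\le-1+o(1)$. Pass to a subsequence on which every $u_jy$ converges in $[0,\infty]$, and apply Lemma~\ref{limit}.
\end{IEEEproof}

The second lemma shows that a negative margin does stop the decoder.

\begin{lemma}\label{muststop}
Suppose $\Delta_{T_j}<-1$ at every state of $c$ of scale one. Then $u_jM_1(b_n)\le1$ for all large $n$.
\end{lemma}

\begin{IEEEproof}
For $b\in\cC$, put $a=c_n\otimes\lambda(b)$ and $\kappa=1/\max\{1,u_jM_1(\rho(a))\}$. The map
\[
b\mapsto\kappa\rho(a)+(1-\kappa)\delta_{1/2}
\]
is continuous from the compact convex set $\cC$ to itself. By the Schauder-Tychonoff theorem \cite[Theorem 5.28]{Rudin} it has a fixed point. This is a solution of (\ref{damped}) with $u_jy\le1$. If $\kappa=1$, it is a fixed point of density evolution. In that case $b_n$ is degraded with respect to it, so $M_1(b_n)\le y$, as required.

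Suppose instead that $\kappa<1$ for infinitely many $n$. For those $n$ we have $u_jy=1$. By (\ref{orders}),
\[
|1-z_\omega^{n^2}|\le n^2(1+4\omega^2)/u_j,\qquad |z_\omega|^N\le e^{-v_j/2},
\]
so $B=h+o(\epsilon)$. Also $u_j\rho(1-x)\ge1$. By (\ref{rholimit}) with $s=1$, this forces $x\le1/v_j$ for large $n$. Hence
\[
A\le r+n^2H(a)\le r+n^2\sqrt x=h+\epsilon+o(\epsilon).
\]
The quantity $A+\epsilon A_1$ is nonnegative by (\ref{checkside}). Thus (\ref{balance}) shows first that $\kappa\to1$. Since $\kappa\le1$, it then gives
\[
h+\epsilon+\epsilon A_1\ge h+\epsilon B_1-o(\epsilon),
\]
that is, $A_1-B_1\ge-1-o(1)$. By Lemma~\ref{limit}, $c$ has a state of scale one with $\Delta_{T_j}\ge-1$. This contradicts the hypothesis.
\end{IEEEproof}

\section{Converse to the Source-Channel Correspondence}\label{results}

By Theorem~\ref{CHJ}, the bit error probability of an ensemble is a function of $\Ch(P)$. It lies between zero and $E(\Ch(P))$, the error probability of the best guess of $X$ from $Y$. Our main result says that every continuous function obeying these two bounds can be approximated at the Slepian-Wolf limit.

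\begin{theorem}\label{main}
Let $0<h<1$, and let $\varphi:\cC_h\to\mathbb R$ be continuous with $0\le\varphi(c)\le E(c)$. For every $\eta>0$ there is a pair $(\lambda,\rho)$ of polynomial degree distributions, with all node degrees at least three and $|R(\lambda,\rho)-h|\le\eta$, such that for every source $P$ with binary $X$ and $H(X|Y)=h$,
\begin{enumerate}
\item $|P_b(\lambda,\rho;P)-\varphi(\Ch(P))|\le\eta$;
\item $P_b(\lambda,\rho;P)=0$ if $\varphi(\Ch(P))=0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{CHJ} we may work with channels. Since $E>0$ on $\cC_h$, the function $\vartheta=\varphi/E$ is continuous, with values in $[0,1]$. Fix $0<\delta<\eta$.

For each $c'$ with $\vartheta(c')\ge2\delta$, apply Lemma~\ref{separate} with $K=\{\vartheta\le\vartheta(c')-\delta\}$. Shrink the resulting neighborhood so that $\vartheta<\vartheta(c')+\delta$ on it. Finitely many of these neighborhoods, say $O_1,\dots,O_J$, cover the compact set $\{\vartheta\ge2\delta\}$. Let $c'_j$, $K_j$ and $T_j$ be the corresponding channels, compact sets and tests. Choose distinct numbers
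\[
\theta_j\in\big(\vartheta(c'_j)-\delta,\ \vartheta(c'_j)\big)\subset(0,1),
\]
and form the ensembles of Section~\ref{design}. Their rates tend to $h$. We show that 1) and 2) hold for all large $n$.

Let $c_n\to c$ in $\cC_h$ along any sequence of indices tending to infinity. Write $P_n=P_b(\lambda^{(n)},\rho^{(n)};c_n)$ and $y_n=M_1(b_n)$. For every degree $i$,
\begin{equation}\label{biterror}
E(c_n)-\sqrt{iy_n}\le E(c_n\otimes b_n^{\otimes i})\le\min\{E(c_n),\,e^{-iy_n/2}\}.
\end{equation}
The upper bound follows from degradation, $E\le Z_0$, and $Z_0(b_n)\le1-y_n/2$. For the lower bound, put $b'=b_n^{\otimes i}$. Then $E(\delta_z\otimes\delta_p)=z-(z-p)^+$ gives
\[
E(c_n)-E(c_n\otimes b')\le\tfrac12-E(b')\le\tfrac12\sqrt{M_1(b')}\le\sqrt{\Psi_0(b')}\le\sqrt{iy_n}.
\]

{\em Upper bound.} Suppose $P_n>0$ along a subsequence. Lemma~\ref{canstop} gives a further subsequence and an index $j$ such that $N^{\theta_j}y_n$ has a positive limit and $c$ has a state with $\Delta_{T_j}\le-1$. Then $c\notin K_j$, so
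\begin{equation}\label{outside}
\vartheta(c)>\vartheta(c'_j)-\delta\ge\delta .
\end{equation}
In particular $\theta_j<\vartheta(c)+\delta$. By (\ref{biterror}), for any fixed $\theta>\theta_j$ the error probability at degrees above $N^\theta$ tends uniformly to zero. By (\ref{loguniform}), $\limsup P_n\le\theta_jE(c)$ along this further subsequence. Since the first subsequence was arbitrary,
\[
\limsup P_n\le\varphi(c)+\delta .
\]
Moreover, (\ref{outside}) shows that if $\varphi(c)=0$, then $P_n=0$ for all large $n$.

{\em Lower bound.} If $\vartheta(c)\ge2\delta$, then $c\in O_j$ for some $j$, and $\theta_j>\vartheta(c)-2\delta$. Lemma~\ref{muststop} gives $y_n\le N^{-\theta_j}$ for large $n$. By (\ref{biterror}), for any fixed $\theta<\theta_j$ the error probability at degrees below $N^\theta$ tends uniformly to $E(c)$. By (\ref{loguniform}) and $E(c)\le\frac12$,
\[
\liminf P_n\ge\theta_jE(c)\ge\varphi(c)-\delta .
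\]
If $\vartheta(c)<2\delta$, then $\varphi(c)<\delta$, and $\liminf P_n\ge\varphi(c)-\delta$ holds trivially.

Finally, suppose that 1) or 2) fails for infinitely many $n$, at channels $c_n$. By compactness we may assume that $c_n\to c$ and that the same assertion fails each time. Since $\varphi(c_n)\to\varphi(c)$ and $\delta<\eta$, this contradicts what was just proved.
\end{IEEEproof}

{\em Remark}: The decoder in Theorem~\ref{main} uses the true distribution $P$. The residual errors are caused by the degree distributions, and not by mismatched initial messages.

The first consequence concerns the feasible domains of \cite{CHJ06}, that is, the sets of sources for which a given pair is good.

\begin{corollary}[Feasible Domains]\label{domains}
Let $0<h<1$.
\begin{enumerate}
\item Let $K,K'\subset\cC_h$ be disjoint and compact, and let $\eta>0$. There is a pair with $|R(\lambda,\rho)-h|\le\eta$ that is good for every $c\in K$ and satisfies $P_b(\lambda,\rho;c)\ge E(c)-\eta$ for every $c\in K'$.
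\item Let $\mathcal F\subset\cC_h$ be closed or open. There is a sequence of pairs with rates tending to $h$ such that, for each source with $H(X|Y)=h$, the bit error probability is eventually zero if $\Ch(P)\in\mathcal F$, and tends to $E(\Ch(P))$ otherwise.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For 1), apply Theorem~\ref{main} to $\varphi=\vartheta E$, where $\vartheta:\cC_h\to[0,1]$ is continuous, zero on $K$ and one on $K'$. For 2), apply 1) with $\eta=1/n$. If $\mathcal F$ is closed, let $K=\mathcal F$ and let $K'$ consist of the channels at distance at least $1/n$ from $K$. If $\mathcal F$ is open, let $K'$ be its complement and let $K$ consist of the channels at distance at least $1/n$ from $K'$.
\end{IEEEproof}

The second consequence characterizes $\Ch(P)$ by codes alone.

\begin{theorem}\label{converse}
Let $P$ be a source with binary $X$, and let $W$ be a BIOS channel of capacity $C$. The following are equivalent.
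\begin{enumerate}
\item $W=\Ch(P)$ as elements of $\cC$.
\item The same pairs $(\lambda,\rho)$ are good for $W$ and for $P$.
\item $C+H(X|Y)\ge1$, and every pair that is good for $W$ is good for $P$.
\item $C+H(X|Y)\le1$, and every pair that is good for $P$ is good for $W$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{CHJ}, 1) implies the other three statements. Also 2) implies 3) or 4). It remains to show that if $c\ne c'$ and $H(c)\le H(c')$, then some pair is good for $c$ and not for $c'$.

If the two entropies are equal, their common value lies in $(0,1)$, because $\cC_0$ and $\cC_1$ are single points. Apply Corollary~\ref{domains} with $K=\{c\}$, $K'=\{c'\}$ and $\eta<E(c')$.

Otherwise choose $h$ with $H(c)<h<H(c')$, and mix $c$ with $\delta_{1/2}$ to obtain a degraded channel in $\cC_h$. Theorem~\ref{main} with $\varphi=0$ gives a pair of rate less than $H(c')$ that is good for this channel. This pair is good for $c$, and its rate prevents it from being good for $c'$.
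\end{IEEEproof}

{\em Remark}: A capacity-approaching design for $W$ has syndrome rate close to $1-C$. Thus 3) says that designing for $W$ is always safe and loses no rate. The result of \cite{CHJ06} is that $\Ch(P)$ has this property, and Theorem~\ref{converse} shows that no other channel does.

\begin{example}
Let $X\sim\mathrm{Ber}(p_1)$, and let $Y$ be the output of a binary symmetric channel with input $X$ and crossover probability $p_2$, where $p_1,p_2\in(0,\frac12]$. This is the family studied numerically in \cite[Example 5]{CHJ06}. The signed initial message is a sum of independent contributions from the prior and from the observation, so $\Ch(P)=\delta_{p_1}\otimes\delta_{p_2}$. With $l_i=\ln\frac{1-p_i}{p_i}$, this channel is supported on $l\in\{l_1+l_2,|l_1-l_2|\}$. Two members of the family therefore have the same channel exactly when they agree up to the exchange of $p_1$ and $p_2$.

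Now take any closed subset of the curve $\{(p_1,p_2):H(X|Y)=\frac12\}$ that is invariant under this exchange, for instance a symmetric Cantor set. Its image under $\Ch$ is compact. By Corollary~\ref{domains}, there is a sequence of ensembles with rates tending to $\frac12$ that decodes on this subset. At every other point of the curve, its bit error probability tends to $\min(p_1,p_2)$, the value attainable with no syndrome at all.
\end{example}

\section{Conclusion}\label{conclusion}

For binary sources and standard LDPC ensembles under density evolution, the channel of Chen, He and Jagmohan is the only symmetric channel to which Slepian-Wolf code design reduces without loss of rate. At a fixed conditional entropy in $(0,1)$, the performance of a nearly optimal ensemble can approximate any continuous function of this channel between zero and the uncoded error probability. The similar behavior of familiar codes across channels of equal capacity is therefore a property of those codes, and does not follow from their closeness to capacity. Our ensembles have very large degrees, and the tests come from a nonconstructive separation argument. We leave open how small the degrees can be for a prescribed performance function.

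\begin{thebibliography}{99}
\bibitem{Mergen} Mergen, recent work on universal capacity-achieving uncoupled LDPC ensembles; cited as described in \cite[Sec.~1]{KU26}, where it is reference 6.
\end{thebibliography}

\end{document}
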